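# Visco-penalization of the sum of two accretive operators and the modulus of smoothness

Claude

*Autonomous unpublished manuscript*

**Key words:** Accretive operator, approximating curve, modulus of smoothness, penalization, viscosity, Yosida approximation.

**Abstract**

Let $A$ and $B$ be m-accretive operators in a uniformly smooth Banach space with modulus of smoothness $\rho$, and suppose that $A+B$ is m-accretive and has a zero. Replace $A$ by its Yosida approximation of index $\phi(\varepsilon)$ and add $\varepsilon V$, where $V$ is m-accretive, uniformly accretive, and bounded on bounded sets. We prove that the resulting zeros converge strongly to the zero of $A+B$ selected by $V$ whenever $\rho(\phi(\varepsilon))=o(\varepsilon\phi(\varepsilon))$. This extends a Hilbert space theorem of Combettes and Hirstoaga and removes its interiority and angle hypotheses.

In every uniformly smooth space of dimension at least two, we determine within a factor 8 the worst-case error over a normalized class of problems. It vanishes exactly under the above condition. For convergence on each individual problem, the condition is necessary in Hilbert spaces of dimension at least two and in $L^p(0,1)$, $2\le p<+\infty$. In $L^p(0,1)$ with $1<p<2$, it reads $\phi(\varepsilon)^{p-1}=o(\varepsilon)$, and we show that $\phi(\varepsilon)^{p-1}=O(\varepsilon)$ is necessary.

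## 1 Problem statement

Given m-accretive operators $A$ and $B$ in a real uniformly smooth Banach space $\mathcal X$, consider the problem

$$\text{find}\quad x\in\mathcal X\quad\text{such that}\quad 0\in Ax+Bx. \tag{1.1}$$

In a Hilbert space, m-accretivity is maximal monotonicity and (1.1) is the usual two-operator monotone inclusion. When the solution set $Z$ has several elements, a viscosity operator $V$ singles out one of them through the variational inequality

$$0\in N_Zx_0+Vx_0. \tag{1.2}$$

The normal cone $N_Z$, the duality map $j$, and the remaining notation are defined in Section 1.1. Our hypotheses are as follows.

**Assumption 1.1**

(i) $A$ and $B$ are m-accretive, the closure $S$ of $A+B$ is m-accretive, and $Z=\operatorname{zer}S$ is nonempty and equal to the closure of $\operatorname{zer}(A+B)$.

(ii) $V\colon\mathcal X\to2^{\mathcal X}$ is m-accretive and has the following two properties.

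(a) $V$ is uniformly accretive: for some nondecreasing $c\colon[0,+\infty[\to[0,+\infty[$ with $c^{-1}(0)=\{0\}$ and $\lim_{t\to+\infty}c(t)/t=+\infty$,

$$(\forall(x,u)\in\operatorname{gr}V)(\forall(y,v)\in\operatorname{gr}V)\quad\langle u-v,j(x-y)\rangle\ge c(\|x-y\|). \tag{1.3}$$

(b) $V$ is bounded on bounded sets.

Item (i) holds in particular when $A$, $B$, and $A+B$ are m-accretive and (1.1) has a solution. Given $\phi\colon\,]0,1[\,\to\,]0,1[$ and errors $(e_\varepsilon)_{\varepsilon\in]0,1[}$ in $\mathcal X$, the visco-penalization curve is defined by

$$(\forall\varepsilon\in\,]0,1[)\quad 0\in{}^{\phi(\varepsilon)}\!Ax_{\varepsilon,\phi(\varepsilon)}+Bx_{\varepsilon,\phi(\varepsilon)}+\varepsilon Vx_{\varepsilon,\phi(\varepsilon)}+e_\varepsilon. \tag{1.4}$$

The closest earlier result is due to Combettes and Hirstoaga [5, Theorem 3.1]. In a Hilbert space, with $A+B$ maximal monotone and $c$ continuous, they prove that $x_{\varepsilon,\phi(\varepsilon)}\to x_0$ if $\phi(\varepsilon)+\|e_\varepsilon\|=o(\varepsilon)$ and one further hypothesis holds. Either $x_0$ is interior to $\operatorname{dom}A$ or to $\operatorname{dom}B$, or $A$ and $B$ satisfy an angle property, with an extra restriction on $\operatorname{dom}B$ or $V$. For $V=\operatorname{Id}$, Moudafi [11] had announced convergence without such a hypothesis, but the argument was questioned in [5, Remark 3.5]. Interiority is also assumed in the strong convergence analysis of the recent penalty algorithm of [12].

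In Banach spaces, Reich [13] extended Bruck's theorem [3] on the regularization of a single operator; see [1] for its stability under perturbations. Splitting methods for (1.1) are studied in [10] when one operator is single-valued and inverse strongly accretive.

Our main result, Theorem 3.1, states that (1.4) converges strongly to $x_0$ under Assumption 1.1 alone, provided that $\|e_\varepsilon\|=o(\varepsilon)$ and

$$\frac{\rho(\phi(\varepsilon))}{\varepsilon\,\phi(\varepsilon)}\to0\quad\text{as}\quad\varepsilon\downarrow0, \tag{1.5}$$

where $\rho$ is the modulus of smoothness of $\mathcal X$. We also show that this dependence on the geometry cannot be avoided. If $\dim\mathcal X\ge2$, then (1.5) is equivalent to uniform convergence over a normalized class of problems (Theorem 4.1). Moreover, the Hilbertian rule $\phi(\varepsilon)=o(\varepsilon)$ can fail for a single problem in the plane with the $\ell^p$ norm, $1<p<2$, even when $x_0\in\operatorname{int}\operatorname{dom}A$.

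Section 2 contains an inequality for Yosida approximations and an abstract convergence principle. The main result is proved in Section 3 and its sharpness is studied in Section 4. Section 5 treats sums of several operators.

### 1.1 Notation

The modulus of smoothness of $\mathcal X$ is

$$\rho\colon\tau\mapsto\sup\Big\{\frac{\|x+\tau y\|+\|x-\tau y\|}2-1\;\Big|\;\|x\|=\|y\|=1\Big\},\qquad\tau\ge0, \tag{1.6}$$

and uniform smoothness means that $\rho(\tau)/\tau\to0$ as $\tau\downarrow0$. If $\dim\mathcal X\le1$, we use instead the majorant $\rho(\tau)=\sqrt{1+\tau^2}-1$.

The following facts are in [9, Section 1.e]. The function $\rho$ is convex, $\rho(0)=0$, and $\rho(\tau)\ge\sqrt{1+\tau^2}-1$, with equality in Hilbert spaces. Thus $\rho$ is an increasing bijection of $[0,+\infty[$. In $L^p(\mu)$, $1<p<+\infty$, it lies between two positive multiples of $\tau^{\min\{p,2\}}$ on $[0,1]$. There is an absolute constant $L\ge1$ such that

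$$(\forall r\in[0,1])(\forall\tau\ge0)\quad r^2\rho(\tau)/L\le\rho(r\tau)\le r\rho(\tau). \tag{1.7}$$

The first inequality is due to Figiel [6].

The space $\mathcal X$ is reflexive. Its duality map $j\colon\mathcal X\to\mathcal X^*$ is defined by $\langle x,jx\rangle=\|x\|^2=\|jx\|^2$. It is the derivative of $\|\cdot\|^2/2$, it is uniformly continuous on bounded sets, and $j(tx)=t\,jx$ for $t\in\mathbb R$.

The domain, graph, and set of zeros of $M\colon\mathcal X\to2^{\mathcal X}$ are written $\operatorname{dom}M$, $\operatorname{gr}M$, and $\operatorname{zer}M$. The closure of $M$ is obtained by taking the norm closure of its graph. The operator $M$ is accretive if $\langle u-v,j(x-y)\rangle\ge0$ for all $(x,u)$ and $(y,v)$ in $\operatorname{gr}M$. It is m-accretive if, in addition, $\operatorname{Id}+\lambda M$ is surjective for some, equivalently every, $\lambda>0$. In that case we set

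$$J_{\lambda M}=(\operatorname{Id}+\lambda M)^{-1}\quad\text{and}\quad{}^\lambda\!M=(\operatorname{Id}-J_{\lambda M})/\lambda. \tag{1.8}$$

We use the following standard facts [2]. If $T$ is nonexpansive, then $\operatorname{Id}-T$ is accretive. If $M$ is m-accretive, then:

- $J_{\lambda M}$ is nonexpansive, ${}^\lambda\!M$ is accretive and Lipschitz continuous, and ${}^\lambda\!Mx\in M(J_{\lambda M}x)$;
- $\operatorname{gr}M$ is sequentially closed in $\mathcal X^{\rm strong}\times\mathcal X^{\rm weak}$;
- $M+F$ is m-accretive for every Lipschitz continuous accretive $F\colon\mathcal X\to\mathcal X$.

Finally, the normal cone to $C\subset\mathcal X$ at $x\in C$ is

$$N_Cx=\{u\in\mathcal X\mid(\forall z\in C)\ \langle u,j(z-x)\rangle\le0\}, \tag{1.9}$$

and $N_Cx=\varnothing$ if $x\notin C$. The operator $N_C$ is accretive. For a closed convex subset of a Hilbert space, it is the usual normal cone operator.

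## 2 Preliminary results

**Lemma 2.1** *Let $M$ be m-accretive, let $(z,u)\in\operatorname{gr}M$, let $\phi>0$, let $x\in\mathcal X\smallsetminus\{z\}$, and set $d=\|x-z\|$. Then*

$$\langle{}^\phi\!Mx-u,j(x-z)\rangle\ge-\frac{2d^2}\phi\,\rho\Big(\frac{\phi\|u\|}d\Big)\ge-2L\|u\|(\|u\|+d)\frac{\rho(\phi)}\phi. \tag{2.1}$$

*Proof.* Set $y=x-z$, $f=jy/d$, and $a={}^\phi\!Mx$. Since $J_{\phi M}x=x-\phi a$ and $J_{\phi M}(z+\phi u)=z$, nonexpansiveness and (1.6) give

$$\begin{aligned}
d-\phi\langle a,f\rangle\le\|y-\phi a\|\le\|y-\phi u\|&\le2d+2d\rho(\phi\|u\|/d)-\|y+\phi u\|\\
&\le d+2d\rho(\phi\|u\|/d)-\phi\langle u,f\rangle.
\end{aligned}$$

This is the first inequality. By (1.7), $d^2\rho(\phi\|u\|/d)$ is at most $d\|u\|\rho(\phi)$ if $\|u\|\le d$, and at most $L\|u\|^2\rho(\phi)$ otherwise. The second inequality follows. □

The next lemma is the counterpart of [5, Lemma 2.2]. Its proof is a classical perturbation argument (see [2]), which we include for completeness.

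**Lemma 2.2** *Let $M$ be m-accretive and let $V$ satisfy Assumption* 1.1(ii). *Then $M+V$ has exactly one zero. Moreover, $\operatorname{dom}V=\mathcal X$.*

*Proof.* Let $\lambda$ and $\mu$ range over $]0,1[$. For a fixed $(z',v')\in\operatorname{gr}V$, we have $\|J_{\lambda V}x-z'\|\le\|x-z'\|+\|v'\|$. By Assumption 1.1(ii)(b), the operators ${}^\lambda V$ are therefore bounded on each bounded set, uniformly in $\lambda$.

Fix $h\in\mathcal X$ and $(z,u)\in\operatorname{gr}M$. Let $x_\lambda$ solve $h\in x_\lambda+Mx_\lambda+{}^\lambda Vx_\lambda$, and set $v_\lambda={}^\lambda Vx_\lambda$ and $y_\lambda=x_\lambda-\lambda v_\lambda$, so that $v_\lambda\in Vy_\lambda$. Since $\|x_\lambda-z\|\le\|h-z-u-{}^\lambda Vz\|$, the families $(x_\lambda)$ and $(v_\lambda)$ are bounded. The accretivity of $M$ and $V$ yields

$$\|x_\lambda-x_\mu\|^2\le\langle v_\lambda-v_\mu,\,j(y_\lambda-y_\mu)-j(x_\lambda-x_\mu)\rangle.$$

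The right-hand side tends to $0$ as $\lambda,\mu\downarrow0$, by uniform continuity of $j$. Hence $x_\lambda$ and $y_\lambda$ converge to a common limit $x$. If $v$ is a weak limit of $(v_\lambda)$ along a sequence $\lambda_n\downarrow0$, then $v\in Vx$ and $h-x-v\in Mx$. Thus $M+V$ is m-accretive.

Now fix $(w,s)\in\operatorname{gr}(M+V)$ and let $w_\lambda$ solve $-\lambda w_\lambda\in(M+V)w_\lambda$. By (1.3),

$$c(\|w_\lambda-w\|)\le\|s+\lambda w\|\,\|w_\lambda-w\|,\qquad c(\|w_\lambda-w_\mu\|)\le\|\lambda w_\lambda-\mu w_\mu\|\,\|w_\lambda-w_\mu\|.$$

The first inequality shows that $(w_\lambda)$ is bounded, and the second then shows that it converges as $\lambda\downarrow0$. Its limit is a zero of $M+V$, which is unique by (1.3). Taking $M=N_{\{z\}}$ for an arbitrary $z\in\mathcal X$ shows that $Vz\ne\varnothing$. □

**Lemma 2.3** *Let $S$ be m-accretive with $Z=\operatorname{zer}S\ne\varnothing$. Then $N_Z$ is m-accretive and, for every $h\in\mathcal X$, $J_{\lambda S}h\to J_{N_Z}h$ as $\lambda\to+\infty$.*

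*Proof.* Reich's theorem [13] asserts that, for an m-accretive operator with a zero in a uniformly smooth space, $y_\lambda=J_{\lambda S}h$ converges strongly to some $y\in Z$ as $\lambda\to+\infty$. Accretivity gives $\langle h-y_\lambda,j(z-y_\lambda)\rangle\le0$ for every $z\in Z$. In the limit, $h\in y+N_Zy$, which proves both claims. □

The following principle plays the role of [4, Theorem 3.10] and [5, Theorem 2.4]. Those results rely on weak cluster points, which are of little use here because $j$ need not be weakly continuous. We test against Reich's curve instead, as is customary for viscosity iterations in Banach spaces [16].

**Theorem 2.4** *Let $S_0\colon\mathcal X\to2^{\mathcal X}$ have an m-accretive closure $S$ such that $Z=\operatorname{zer}S=\overline{\operatorname{zer}S_0}\ne\varnothing$, and let $V$ satisfy Assumption* 1.1(ii). *Let $(M_\varepsilon)_{\varepsilon\in]0,1[}$ be m-accretive operators and let $(\eta_\varepsilon)_{\varepsilon\in]0,1[}$ be nonnegative numbers. Suppose that, for every $(z,s)\in\operatorname{gr}S_0$, there exists $\kappa\ge0$ such that*

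$$(\forall\varepsilon\in\,]0,1[)(\forall(x,u)\in\operatorname{gr}M_\varepsilon)\quad\langle u-s,j(x-z)\rangle\ge-\kappa\eta_\varepsilon(1+\|x-z\|). \tag{2.2}$$

*Then* (1.2) *has a unique solution $x_0$ and, given $e_\varepsilon\in\mathcal X$, each inclusion*

$$0\in M_\varepsilon x_\varepsilon+\varepsilon Vx_\varepsilon+e_\varepsilon \tag{2.3}$$

*has a unique solution $x_\varepsilon$. If $(\eta_\varepsilon+\|e_\varepsilon\|)/\varepsilon\to0$ as $\varepsilon\downarrow0$, then $x_\varepsilon\to x_0$.*

*Proof.* Existence and uniqueness follow from Lemma 2.2, applied to $N_Z$ (see Lemma 2.3) and to $\varepsilon^{-1}(M_\varepsilon+e_\varepsilon)$. Choose $v_0\in Vx_0$ with $-v_0\in N_Zx_0$, and $v_\varepsilon\in Vx_\varepsilon$ with $-\varepsilon v_\varepsilon-e_\varepsilon\in M_\varepsilon x_\varepsilon$. For each $(z,s)\in\operatorname{gr}S_0$, (2.2) gives

$$\langle\varepsilon v_\varepsilon+s,j(x_\varepsilon-z)\rangle\le(\kappa\eta_\varepsilon+\|e_\varepsilon\|)(1+\|x_\varepsilon-z\|). \tag{2.4}$$

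Take first $z\in\operatorname{zer}S_0$, $s=0$, and $v\in Vz$. Then (1.3) and (2.4) imply

$$c(\|x_\varepsilon-z\|)\le\|v\|\,\|x_\varepsilon-z\|+\frac{\kappa\eta_\varepsilon+\|e_\varepsilon\|}\varepsilon(1+\|x_\varepsilon-z\|).$$

Since $c(t)/t\to+\infty$, $x_\varepsilon$ stays bounded as $\varepsilon\downarrow0$, and hence so does $v_\varepsilon$. Dividing (2.4) by $\varepsilon$, we obtain $\limsup_{\varepsilon\downarrow0}\langle v_\varepsilon,j(x_\varepsilon-z)\rangle\le0$ for every $z\in\operatorname{zer}S_0$. By uniform continuity of $j$ on bounded sets, this extends to every $z\in Z$. In particular,

$$\limsup_{\varepsilon\downarrow0}\,\langle v_\varepsilon,j(x_\varepsilon-x_0)\rangle\le0. \tag{2.5}$$

Next, set

$$G=\Big\{(z,s)\in\mathcal X\times\mathcal X\;\Big|\;\limsup_{\varepsilon\downarrow0}\,\langle s,j(x_\varepsilon-z)\rangle\le0\Big\}.$$

This set is closed, again by uniform continuity of $j$, and it is stable under multiplication of $s$ by positive numbers. Since $\varepsilon v_\varepsilon\to0$, (2.4) shows that $G$ contains $\operatorname{gr}S_0$, hence $\operatorname{gr}S$.

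Put $h=x_0-v_0$, so that $J_{N_Z}h=x_0$. For every $\lambda>0$, the pair $(J_{\lambda S}h,\,h-J_{\lambda S}h)$ belongs to $G$. Letting $\lambda\to+\infty$ and using Lemma 2.3, we get $(x_0,-v_0)\in G$. Together with (2.5), this yields

$$\limsup_{\varepsilon\downarrow0}c(\|x_\varepsilon-x_0\|)\le\limsup_{\varepsilon\downarrow0}\,\langle v_\varepsilon-v_0,j(x_\varepsilon-x_0)\rangle\le0.$$

Since $c$ is nondecreasing and positive on $]0,+\infty[$, it follows that $x_\varepsilon\to x_0$. □

## 3 The visco-penalization approximating curve

**Theorem 3.1** *Let $\mathcal X$ be uniformly smooth and let Assumption* 1.1 *hold. Then* (1.2) *has a unique solution $x_0$. For every $\phi\colon\,]0,1[\,\to\,]0,1[$ and every family $(e_\varepsilon)_{\varepsilon\in]0,1[}$ in $\mathcal X$, there is exactly one curve satisfying* (1.4). *If*

$$\frac1\varepsilon\Big(\frac{\rho(\phi(\varepsilon))}{\phi(\varepsilon)}+\|e_\varepsilon\|\Big)\to0\quad\text{as}\quad\varepsilon\downarrow0, \tag{3.1}$$

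*then $x_{\varepsilon,\phi(\varepsilon)}\to x_0$ strongly as $\varepsilon\downarrow0$.*

*Proof.* Set $S_0=A+B$, $M_\varepsilon={}^{\phi(\varepsilon)}\!A+B$, and $\eta_\varepsilon=\rho(\phi(\varepsilon))/\phi(\varepsilon)$. Each $M_\varepsilon$ is m-accretive, since ${}^{\phi(\varepsilon)}\!A$ is accretive and Lipschitz continuous. Let $(z,s)\in\operatorname{gr}S_0$ and choose $u\in Az$ with $s-u\in Bz$. For every $(x,b)\in\operatorname{gr}B$, the accretivity of $B$ and Lemma 2.1 give

$$\begin{aligned}
\langle{}^{\phi(\varepsilon)}\!Ax+b-s,j(x-z)\rangle&\ge\langle{}^{\phi(\varepsilon)}\!Ax-u,j(x-z)\rangle\\
&\ge-2L\|u\|(\|u\|+\|x-z\|)\eta_\varepsilon,
\end{aligned}$$

the case $x=z$ being trivial. Hence (2.2) holds with $\kappa=2L\|u\|(1+\|u\|)$, and Theorem 2.4 applies. □

Inserting the estimates of $\rho$ recalled in Section 1.1 gives the following special cases.

**Corollary 3.2** *Let Assumption* 1.1 *hold and let $\|e_\varepsilon\|=o(\varepsilon)$. Then $x_{\varepsilon,\phi(\varepsilon)}\to x_0$ in each of the following cases:*

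(i) *$\mathcal X$ is a Hilbert space or $\mathcal X=L^p(\mu)$ with $2\le p<+\infty$, and $\phi(\varepsilon)=o(\varepsilon)$.*

(ii) *$\mathcal X=L^p(\mu)$ with $1<p<2$, and $\phi(\varepsilon)^{p-1}=o(\varepsilon)$.*

**Remark 3.3**

(i) By Corollary 3.2(i), hypotheses (i)–(iii) and the continuity of $c$ can be deleted from [5, Theorem 3.1], and hence from its application to convex minimization [5, Corollary 3.7]. The convergence announced in [11] also follows, whenever $A+B$ is maximal monotone and has a zero.

(ii) In [5], hypotheses (i)–(iii) serve to bound the Yosida terms along the curve. We need no such bound, because the error in (2.1) involves the fixed vector $u$ rather than ${}^\phi\!Mx$. Testing against fixed elements of the graph of the sum is in the spirit of the theory of nonlinear product formulas; see [7, 8].

When $V$ is strongly accretive, the effect of the penalization can be estimated explicitly (compare [5, (3.6)]).

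**Proposition 3.4** *Let Assumption* 1.1 *hold, let $V-\gamma\operatorname{Id}$ be accretive for some $\gamma>0$, fix $\varepsilon\in\,]0,1[$, and write $\phi=\phi(\varepsilon)$. Suppose that $y\in\mathcal X$ and $u\in Ay$ satisfy $-u\in By+\varepsilon Vy+e_\varepsilon$. Then*

$$\|x_{\varepsilon,\phi}-y\|\le\frac{\phi\,\|u\|}{\rho^{-1}(\gamma\varepsilon\phi/2)}. \tag{3.2}$$

*Proof.* We may assume that $d=\|x_{\varepsilon,\phi}-y\|>0$. The accretivity of $B+\varepsilon(V-\gamma\operatorname{Id})$ and Lemma 2.1 give

$$\gamma\varepsilon d^2\le\langle u-{}^\phi\!Ax_{\varepsilon,\phi},\,j(x_{\varepsilon,\phi}-y)\rangle\le\frac{2d^2}\phi\,\rho\Big(\frac{\phi\|u\|}d\Big).$$

Thus $\phi\|u\|/d\ge\rho^{-1}(\gamma\varepsilon\phi/2)$. □

## 4 Sharpness of the condition on the index

In this section $\dim\mathcal X\ge2$ and $e_\varepsilon\equiv0$. Our examples use the following observation. Let $g$ be a unit vector, let $f=jg$, and let $\psi\colon\mathbb R\to2^{\mathbb R}$ be maximal monotone. Then the operator

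$$tg\mapsto\psi(t)g+\ker f,\quad\text{with empty values outside }\mathbb Rg, \tag{4.1}$$

is m-accretive. Indeed, it is accretive because $j(tg)=tf$, and its resolvent at $h$ is found by solving $\langle h,f\rangle\in t+\psi(t)$. For $\psi=0$, this operator is $N_{\mathbb Rg}$.

We begin with the worst case over a class of problems. Let $\mathcal P$ be the set of pairs $(A,B)$ such that $A$, $B$, and $A+B$ are m-accretive and $A0\cap(-B0)$ contains a vector of norm at most $1$. Take $V=\operatorname{Id}$. For each such pair, $x_0=0$ and $0\in(A+B+\varepsilon V)0$, so that the whole error is due to the penalization. For $\varepsilon$ and $\phi$ in $]0,1[$, set

$$E(\varepsilon,\phi)=\sup\big\{\|x\|\;\big|\;(A,B)\in\mathcal P,\ 0\in{}^\phi\!Ax+Bx+\varepsilon x\big\}.$$

**Theorem 4.1** *Let $\mathcal X$ be uniformly smooth with $\dim\mathcal X\ge2$. If $\varepsilon\phi\le1/5$, then*

$$\frac18\cdot\frac\phi{\rho^{-1}(\varepsilon\phi/2)}\le E(\varepsilon,\phi)\le\frac\phi{\rho^{-1}(\varepsilon\phi/2)}. \tag{4.2}$$

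*Consequently, for a function $\phi\colon\,]0,1[\,\to\,]0,1[$, we have $E(\varepsilon,\phi(\varepsilon))\to0$ as $\varepsilon\downarrow0$ if and only if* (1.5) *holds.*

*Proof.* The upper bound is Proposition 3.4 with $y=0$ and $\gamma=1$.

For the lower bound, set $\tau=\rho^{-1}(\varepsilon\phi/2)$. Since $\rho(1/2)\ge\sqrt5/2-1>1/10$, we have $\tau\le1/2$. By (1.6), there are unit vectors $g$ and $w$ such that $\|g+\tau w\|+\|g-\tau w\|-2\ge\rho(\tau)$. Set $f=jg$ and $b=\|\cdot\|-\langle\cdot,f\rangle$. The function $b$ is nonnegative and sublinear, $b(g)=0$, and $b(g+\tau w)+b(g-\tau w)\ge\rho(\tau)$. After changing the sign of $w$ if necessary,

$$b(g+\tau w)\ge\rho(\tau)/2=\varepsilon\phi/4. \tag{4.3}$$

Define

$$A\colon x\mapsto\frac{x-\|x\|g}\phi-w\qquad\text{and}\qquad B=N_{\mathbb Rg}+w.$$

Since $x\mapsto\|x\|g$ is nonexpansive, $A$ is accretive and Lipschitz continuous, hence m-accretive. The sum $A+B$ has the form (4.1) with $\psi(t)=(t-|t|)/\phi$, and $-w\in A0\cap(-B0)$. Thus $(A,B)\in\mathcal P$.

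The zero of ${}^\phi\!A+B+\varepsilon\operatorname{Id}$ has the form $x=tg$. The point $y=J_{\phi A}x$ satisfies

$$2y=(t+\|y\|)g+\phi w, \tag{4.4}$$

so that $y=\sigma g+\phi w/2$ for some $\sigma\in\mathbb R$. Applying $f$ to the inclusion $0\in(x-y)/\phi+Bx+\varepsilon x$ gives

$$(1+\varepsilon\phi)t=\langle y-\phi w,f\rangle=\sigma-\phi\langle w,f\rangle/2. \tag{4.5}$$

Applying $f$ to (4.4) gives $\langle y-\phi w,f\rangle=t+b(y)$. Hence $\varepsilon\phi t=b(y)\ge0$.

Set $\sigma_0=\phi/(2\tau)$. If $\sigma\le\sigma_0$, then $\sigma_0(g+\tau w)=y+(\sigma_0-\sigma)g$, and sublinearity and (4.3) yield

$$\varepsilon\phi t=b(y)\ge\sigma_0\,b(g+\tau w)\ge\sigma_0\varepsilon\phi/4.$$

If $\sigma>\sigma_0$, then (4.5) yields $2t\ge\sigma_0-\phi/2=\sigma_0(1-\tau)\ge\sigma_0/2$. In both cases $\|x\|=t\ge\sigma_0/4=\phi/(8\tau)$, which proves (4.2).

Finally, set $R=\phi/\tau$ and $Q=\rho(\phi)/(\varepsilon\phi)=\rho(R\tau)/(2\rho(\tau))$. If $R\ge1$, then $Q\ge1/2$. If $R\le1$, then (1.7) gives $R^2/(2L)\le Q\le R/2$. Thus $R\to0$ if and only if $Q\to0$. □

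The pair just constructed depends on $\varepsilon$. We now look for obstructions that come from a single problem.

**Definition 4.2** *A function $\phi\colon\,]0,1[\,\to\,]0,1[$ is* admissible *for $\mathcal X$ if the curve* (1.4) *with $e_\varepsilon\equiv0$ converges strongly to $x_0$ for all $A$, $B$, and $V$ satisfying Assumption* 1.1.

**Theorem 4.3** *Let $g$ and $w$ be unit vectors that span the range of a linear projection $P$ of norm one on $\mathcal X$, and suppose that $\|tg+sw\|=\big\||t|g+|s|w\big\|$ for all real $t$ and $s$. If $\phi$ is admissible, then*

$$\|g+\phi(\varepsilon)w\|-1=O(\varepsilon\phi(\varepsilon))\quad\text{as}\quad\varepsilon\downarrow0. \tag{4.6}$$

*Proof.* Set $f=jg$ and $\nu(t,s)=\|tg+sw\|$. The function $\nu$ is even and convex in each variable, hence nondecreasing in $|t|$ and in $|s|$. Differentiating $\nu^2/2$ shows that $\langle w,f\rangle=0$, and that $\langle g,j(tg+sw)\rangle$ is nonnegative for $t\ge0$ and nonpositive for $t\le0$. If $y\in\operatorname{ran}P$ and $k\in\ker P$, then $r\mapsto\|y+rk\|$ is minimal at $0$, so $\langle k,jy\rangle=0$. In particular, $\ker f=\mathbb Rw+\ker P$.

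Suppose that (4.6) fails. Choose $\varepsilon_n\downarrow0$ such that the numbers $\phi_n=\phi(\varepsilon_n)$ satisfy

$$(\forall n\ge1)\quad\nu(1,\phi_n)-1\ge4^n\varepsilon_n\phi_n. \tag{4.7}$$

We shall superpose bounded versions of the operator used in Theorem 4.1, one for each scale $\phi_n$.

Set $\sigma_n(s)=\min\{\max\{s,0\},\phi_n\}$. On the half-plane $C=\{tg+sw\mid t\ge0,\ s\in\mathbb R\}$, define

$$T_n(tg+sw)=\nu(t,\sigma_n(s))\,g+(s-\sigma_n(s))\,w.$$

This map is nonexpansive on each of three closed regions:

- For $s\le0$, it is the identity.
- For $0\le s\le\phi_n$, it is $x\mapsto\|x\|g$.
- For $s\ge\phi_n$, it acts on each coordinate separately by a $1$-Lipschitz function, and $\nu$ is nondecreasing in $|t|$ and $|s|$.

Cutting a segment at the boundaries of these regions shows that $T_n$ is nonexpansive on $C$.

Now set $F=\sum_{n\ge1}2^{-n}\phi_n^{-1}(\operatorname{Id}-T_n)$. Explicitly, $F(tg+sw)=-\alpha(t,s)g+\beta(s)w$, where

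$$\alpha(t,s)=\sum_{n\ge1}\frac{\nu(t,\sigma_n(s))-t}{2^n\phi_n}\qquad\text{and}\qquad\beta(s)=\sum_{n\ge1}\frac{\sigma_n(s)}{2^n\phi_n}.$$

Since $0\le\nu(t,\sigma_n(s))-t\le\sigma_n(s)\le\phi_n$, both series converge uniformly to continuous functions with values in $[0,1]$. Moreover, $F$ is accretive on $C$, and it vanishes when $s=0$.

Let $\psi$ be the normal cone operator of $[0,+\infty[$ in $\mathbb R$, and define an operator with domain $C$ by

$$A(tg+sw)=F(tg+sw)-2w+\psi(t)g+\ker P. \tag{4.8}$$

By the properties of $j$ noted at the start of the proof, the last two terms preserve accretivity. To check the range condition, let $h\in\mathcal X$ and write $Ph=h_1g+h_2w$. By the intermediate value theorem, we can solve first $s+\beta(s)-2=h_2$ for $s$, and then $h_1\in t-\alpha(t,s)+\psi(t)$ for $t\ge0$ (take $t=0$ if $h_1\le-\alpha(0,s)$). Hence $A$ is m-accretive.

Take $B=N_{\mathbb Rg}$ and $V=\operatorname{Id}-g/4$. Then $A+B$ is the m-accretive operator (4.1), and $Z=[0,+\infty[\,g$. Thus Assumption 1.1 holds and $x_0=g/4$.

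Fix $n\ge1$ and write $x_{\varepsilon_n,\phi_n}=tg$ and $J_{\phi_nA}(tg)=t'g+sw$, where $t'\ge0$. Applying $f$ to (1.4) gives $t'-t=\varepsilon_n\phi_n(t-1/4)$. Comparing coordinates in the inclusion $\phi_n^{-1}((t-t')g-sw)\in A(t'g+sw)$, we obtain

$$\varepsilon_n(t-1/4)\ge\alpha(t',s)\ge0\qquad\text{and}\qquad s=\phi_n(2-\beta(s))\ge\phi_n.$$

Therefore $t\le t'\le2t$ and $\sigma_n(s)=\phi_n$. If $t'\le1$, the triangle inequality and (4.7) yield

$$t-\frac14\ge\frac{\nu(t',\phi_n)-t'}{2^n\varepsilon_n\phi_n}\ge\frac{\nu(1,\phi_n)-1}{2^n\varepsilon_n\phi_n}\ge2^n,$$

which contradicts $t\le t'$. Hence $t'>1$ and $t>1/2$. Thus $\|x_{\varepsilon_n,\phi_n}-x_0\|>1/4$ for every $n$, and $\phi$ is not admissible. □

**Corollary 4.4**

(i) *Let $\mathcal X$ be a Hilbert space of dimension at least two, or $L^p(0,1)$ with $2\le p<+\infty$. Then $\phi$ is admissible if and only if $\phi(\varepsilon)=o(\varepsilon)$.*

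(ii) *Let $\mathcal X=L^p(\mu)$ have dimension at least two, with $1<p<2$. Then $\phi$ is admissible if $\phi(\varepsilon)^{p-1}=o(\varepsilon)$, and only if $\phi(\varepsilon)^{p-1}=O(\varepsilon)$.*

*Proof.* In both cases, sufficiency is Corollary 3.2.

(i): There exist a linear m-accretive operator $A$ and a unit vector $g$ such that $A^2g=-g$ and $\langle Ag,jg\rangle=0$. In a Hilbert space, take orthonormal vectors $g$ and $w$, and $A=\langle\cdot,g\rangle w-\langle\cdot,w\rangle g$. In $L^p(0,1)$, take for $g$ a multiple of $\cos(2\pi\,\cdot)$, and $Ax=x'/(2\pi)$ on the periodic functions of class $W^{1,p}$. This operator is m-accretive because $-A$ generates a strongly continuous group of isometries, namely the periodic translations.

Let $B=N_{\mathbb Rg}$ and $V=\operatorname{Id}-g$. Then $A+B=B$ and $x_0=g$. From $J_{\phi A}g=(g-\phi Ag)/(1+\phi^2)$, we get ${}^\phi\!Ag=(\phi g+Ag)/(1+\phi^2)$. Applying $jg$ to (1.4) therefore gives

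$$x_{\varepsilon,\phi(\varepsilon)}=\Big(1+\frac{\phi(\varepsilon)}{\varepsilon(1+\phi(\varepsilon)^2)}\Big)^{-1}g,$$

which tends to $g$ only if $\phi(\varepsilon)/\varepsilon\to0$.

(ii): Let $g$ and $w$ be unit vectors with disjoint supports. By Hölder's inequality, $P=\langle\cdot,jg\rangle g+\langle\cdot,jw\rangle w$ is a projection of norm one. Moreover, $\|tg+sw\|=(|t|^p+|s|^p)^{1/p}$, so $\|g+\tau w\|-1\ge(2^{1/p}-1)\tau^p$ for $\tau\in[0,1]$. The conclusion follows from Theorem 4.3. □

**Remark 4.5**

(i) In Corollary 4.4(ii), $\phi\colon\varepsilon\mapsto\varepsilon^\theta$ is admissible for $\theta>1/(p-1)$ and is not admissible for $0<\theta<1/(p-1)$. We do not decide whether it is admissible for $\theta=1/(p-1)$. By Theorem 4.1, uniform convergence over $\mathcal P$ fails at that exponent.

(ii) If $\dim\mathcal X=2$, the operator (4.8) satisfies $x_0\in\operatorname{int}\operatorname{dom}A$. Hence the literal analogue of [5, Theorem 3.1] is false in the plane with the $\ell^p$ norm, for every $p\in\,]1,2[$.

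(iii) The Hilbert space example in Corollary 4.4(i), a rotation coupled with a line, also appears in [15, Example 5.2], where it gives a threshold for a different viscosity iteration.

## 5 The case of m operators

In [5, Section 4], several operators are reduced to two in a product space. Here the inequalities (2.1) can simply be added, and each operator may have its own index.

**Theorem 5.1** *Let $A_1,\dots,A_m$, and $B$ be m-accretive operators in the uniformly smooth space $\mathcal X$, and set $S_0=B+\sum_{i=1}^mA_i$. Suppose that the closure $S$ of $S_0$ is m-accretive, that $Z=\operatorname{zer}S=\overline{\operatorname{zer}S_0}\ne\varnothing$, and that $V$ satisfies Assumption* 1.1(ii). *Then* (1.2) *has a unique solution $x_0$. Given $\phi_1,\dots,\phi_m\colon\,]0,1[\,\to\,]0,1[$ and $(e_\varepsilon)_{\varepsilon\in]0,1[}$ in $\mathcal X$, there is exactly one curve such that*

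$$(\forall\varepsilon\in\,]0,1[)\quad0\in\sum_{i=1}^m{}^{\phi_i(\varepsilon)}\!A_ix_\varepsilon+Bx_\varepsilon+\varepsilon Vx_\varepsilon+e_\varepsilon. \tag{5.1}$$

*If each $\phi_i$ satisfies* (1.5) *and $\|e_\varepsilon\|=o(\varepsilon)$, then $x_\varepsilon\to x_0$ strongly as $\varepsilon\downarrow0$.*

*Proof.* The operators $M_\varepsilon=B+\sum_{i=1}^m{}^{\phi_i(\varepsilon)}\!A_i$ are m-accretive. Given $(z,s)\in\operatorname{gr}S_0$, choose $u_i\in A_iz$ such that $s-\sum_{i=1}^mu_i\in Bz$. Adding the inequalities (2.1) for $A_1,\dots,A_m$ to the accretivity inequality for $B$, we obtain (2.2) with

$$\eta_\varepsilon=\max_{1\le i\le m}\frac{\rho(\phi_i(\varepsilon))}{\phi_i(\varepsilon)}\qquad\text{and}\qquad\kappa=2L\sum_{i=1}^m\|u_i\|(1+\|u_i\|).$$

Theorem 2.4 gives the result. □

**Remark 5.2** Let $\mathcal X$ be a Hilbert space and let $B=0$. If $\operatorname{int}\bigcap_{i=1}^m\operatorname{dom}A_i\ne\varnothing$, then $\sum_{i=1}^mA_i$ is maximal monotone by Rockafellar's sum theorem [14]. Thus Theorem 5.1 contains [5, Theorem 4.2], without requiring that $x_0$ be interior to the domains or that $V$ be strongly monotone.
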